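# The Exact Price of Unknown Transformations in High-Dimensional Gaussian Copula Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian copula regression, a sparse linear model holds after unknown monotone transformations of the response and of every covariate. We determine, with the sharp constant, the cost of not knowing these transformations. Consider $s$-sparse coefficient vectors of $\ell_1$ norm at most $B$, where $B$ grows polynomially in the sample size $n$. For prediction and for testing one coefficient, the model behaves like a linear model whose noise level $\sigma$ has been raised to the positive root $\tau$ of
$$\tau^2=\sigma^2+\rho\tau,\qquad \rho=B\sqrt{2\log s}/n .$$
The minimax prediction error is $\tau$ and, when the design covariance is known, the minimax power is that of the $z$-test at noise level $\tau$. Adaptation to the transformations is therefore free if and only if $\sigma\gg\rho$. The upper bounds hold for correlated designs and are attained in polynomial time. The lower bounds apply to all procedures and include the noiseless case.

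# 1 Introduction

Regression relationships are seldom linear on the scale in which the data are recorded, and the right scale must often be learned from the same data. The cost of doing so is an old question. For the Box–Cox family, Bickel and Doksum [3] found that it can be very large for the coefficients when the noise is small. Carroll and Ruppert [8] and Doksum and Wong [9] found that it is small for prediction and testing. We study this question when all the transformations are nonparametric and their number grows with the sample size.

Let $(Y_i,\boldsymbol X_i)$, $1\le i\le n$, be independent copies of $(Y,\boldsymbol X)\in\mathbb R^{1+p}$. The Gaussian copula regression model assumes that, for unknown strictly increasing functions $f_0,\dots,f_p$, the variables $Z_0=f_0(Y)$ and $Z_l=f_l(X_l)$ satisfy
$$Z_0=\boldsymbol\beta^\top\boldsymbol Z+\sigma\epsilon,\qquad \boldsymbol Z=(Z_1,\dots,Z_p)^\top\sim N_p(0,\Sigma). \tag{1}$$
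Here $\epsilon\sim N(0,1)$ is independent of $\boldsymbol Z$, and $Z_0,\dots,Z_p$ have unit variance.

Cai and Zhang [7] asked whether this model allows the same performance as linear regression with known transformations. Using Kendall's tau, they obtained the linear-model rates and a test that is optimal up to a constant factor in the sample size. They assume that $(Z_0,\boldsymbol Z)$ has a well-conditioned covariance matrix, which keeps $\sigma$ away from zero. Zhao [17] recently proved the rate $\sqrt{s\log p/n}$ for the Lasso applied to normal scores under weaker assumptions, but this bound does not improve as $\sigma$ decreases. Exact efficiency results [11, 13] concern fixed dimension and a fixed nonsingular correlation matrix. In the linear model, however, every error is proportional to $\sigma$. These results leave open how far the two models agree and what happens when they stop agreeing.

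The present paper answers both questions for prediction and testing. For $\|\boldsymbol\beta\|_0\le s$ and $\|\boldsymbol\beta\|_1\le B$, define
$$\rho=\frac{B\sqrt{2\log s}}{n},\qquad \tau=\tau(\sigma,\rho)=\frac\rho2+\sqrt{\sigma^2+\frac{\rho^2}4}. \tag{2}$$
We show that $\tau$ takes the place of $\sigma$. The minimax efficiency relative to an oracle who knows the transformations is thus
$$\sigma^2/\tau^2=1-\rho/\tau .$$
It tends to one exactly when $\sigma/\rho\to\infty$. It is about $0.90$ at $\sigma=10\rho$ and $0.38$ at $\sigma=\rho$. Without noise, the prediction error is $\rho$. This is of smaller order than $n^{-1/2}$, the accuracy with which a transformation can be estimated from its own marginal sample.

The formula has a simple heuristic explanation. The error of the normal scores of $X_l$ is locally a Brownian motion with variance $1/(n\phi(z))$ per unit length, where $\phi$ is the normal density. Observations with nearby ranks share this error, so the responses can be used to learn it. If all other errors act as white noise of variance $\tau^2$, optimal smoothing leaves a variance of $|\beta_l|\tau/(2n\phi(z))$ in the $l$-th term. Integrating against $\phi$ over $|z|\le\sqrt{2\log s}$, the range reached by $s$ coordinates, and summing over $l$ gives $\rho\tau$.

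The main obstacle to a proof is that the sharp constant requires the same observations to supply both the ranks and the regression. We show that the ranks and the order statistics of $s$ correlated Gaussian columns are independent up to a relative entropy of order $s\log n$. This lets us apply random matrix arguments to features built from ranks.

The paper is organized as follows. Section 2 constructs the procedure and treats prediction. Section 3 treats hypothesis testing, and Section 4 is a discussion. The main results are proved in Section 5 and the auxiliary lemmas in Section 6.

# 2 Estimation and Prediction

We begin with notation. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ is the largest absolute column sum. The normal distribution function is $\Phi$, and $\Omega=\Sigma^{-1}$. In a sample of size $m$, the normal score of rank $r$ is $q_r=\Phi^{-1}(r/(m+1))$.

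Fix $M\ge1$ and $a\in(0,1)$, and put $R=\lceil4/a\rceil$. Let $\mathcal P=\mathcal P(s,B,\sigma)$ be the set of distributions (1) with $\|\boldsymbol\beta\|_0\le s$, $\|\boldsymbol\beta\|_1\le B$ and all eigenvalues of $\Sigma$ in $[1/M,M]$. The parameters $p,s,B,\sigma$ depend on $n$, and the procedures may use them. We assume throughout that
$$p\ge n,\qquad n^a\le B\le\sqrt{Ms},\qquad s^2\log p\le B^2n^{1-a},\qquad 0\le\sigma\le1/2. \tag{3}$$
The upper limit on $B$ is no restriction, since $\|\boldsymbol\beta\|_2^2\le M$. Condition (3) implies $s\log p\le Mn^{1-a}$. For $B=\sqrt s$ it allows $n^{2a}\le s\le n^{1-a}/\log p$.

The procedures use a small number $\delta>0$, the number $A=\delta^{-5}$, and a large integer $K$ that depends only on $\delta$, $M$ and $a$.

### 2.1 Randomized Rank Features

Suppose we have a set $T$ of covariates, a pilot estimate $\tilde{\boldsymbol\beta}$ and a training sample of size $m$. Put $\rho_m=B\sqrt{2\log s}/m$ and, for $l\in T$,
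$$b_l=|\tilde\beta_l|+\delta B/|T|,\qquad t_l=\sqrt{2\log(B/b_l)},\qquad w_l=A\rho_m/b_l .$$
Place in $[-t_l,t_l]$ as many adjacent intervals of length $w_l/K$ as fit, and call them *cells*. Combine the cells inside $[-t_l+1,t_l-1]$ into as many *groups* of $K$ adjacent cells as fit.

Let $\mathrm{rk}_l(x)=\min\{m,1+\#\{i:X_{il}<x\}\}$, and define $\mathrm{rk}_0(y)$ in the same way from the responses. For each $l\in T$, draw $m$ fresh $N(0,1)$ variables. The *pseudo-value* of $x$ is the fresh variable of rank $\mathrm{rk}_l(x)$, as in the randomized scores of [2]. We assign $x$ to the cell that contains its pseudo-value.

For a group $J$ of column $l$ with Gaussian measure $p_J$, and for $1\le\nu<K$, define
$$\psi_{J\nu}(x_l)=\sqrt{2/p_J}\,\cos\frac{\pi\nu(k-1/2)}K,\qquad \lambda_{J\nu}=\frac{A^2\rho_m^2}{4mK^2\sin^2(\pi\nu/2K)}, \tag{4}$$
where $x_l$ lies in the $k$-th cell of $J$. Set $\psi_{J\nu}(x_l)=0$ outside $J$. Let $\boldsymbol\psi(\boldsymbol x)$ be the vector of all these features, $\Psi$ the training matrix with rows $\boldsymbol\psi(\boldsymbol X_i)^\top$, and $\Lambda=\mathrm{diag}(\lambda_{J\nu})$.

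For the response, the *grid ranks* are the multiples of $\lfloor n^{a/2}\rfloor$ in $[m/A,m-m/A]$. Let $r(y)$ be the smallest grid rank that is at least $\mathrm{rk}_0(y)$, or the largest grid rank if there is none. Call $y$ *central* if $\mathrm{rk}_0(y)$ is above the first grid rank and at most the last. Call $(y,\boldsymbol x)$ *regular* if $y$ is central and every $x_l$, $l\in T$, lies in a cell.

### 2.2 Estimation of the Residual

Rapidly varying errors in the transformations are removed by ridge regression on the training sample. All remaining parameters are fitted on a small validation sample.

**Algorithm 1:** Residual fit

**Input:** $T$, $\tilde{\boldsymbol\beta}$, a noise bound $\bar\sigma$, a training sample of size $m$ and a validation sample of size $\lceil\delta m\rceil$.

1. Set $S=\Lambda\Psi^\top(\Psi\Lambda\Psi^\top+\bar\sigma^2I)^{-1}$, $\bar\tau=\tau(\bar\sigma,\rho_m)$ and $u=\bar\tau/\sqrt\delta$.
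2. Consider all functions $\Delta(y,\boldsymbol x)=F_0(y)-F(\boldsymbol x)-\boldsymbol\psi(\boldsymbol x)^\top S\boldsymbol v-\alpha_0$, where $\alpha_0\in\mathbb R$ and:
   - $F_0(y)=q_{r(y)}+d_{r(y)}$, and the sequence $(d_r)$ has total variation at most $\delta$;
   - $F$ is a linear combination of the scores $q_{\mathrm{rk}_l(x_l)}$, $l\in T$, and of the indicators of groups and of ungrouped cells;
   - $v_i=F_0(Y_i)-F(\boldsymbol X_i)$ for regular training points, and $v_i$ is free for the others.
3. Choose $\Delta$ to minimize the sum over regular validation points of the Huber loss, which is $\Delta^2$ for $|\Delta|\le u$ and $2u|\Delta|-u^2$ otherwise.

**Output:** The clipped residual $g=\max\{-u,\min\{\Delta,u\}\}$ and the predictor $\hat Y(\boldsymbol x)$. The latter is the training response at the first grid rank where $\Delta(\cdot,\boldsymbol x)\ge0$, or at the last grid rank if there is none.

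Step 3 is a convex program. Write $\sigma_T^2=\mathrm{Var}(Z_0\mid\boldsymbol Z_T)$. From here on, $C$ and $c$ denote positive constants that depend only on $M$ and $a$.

**Proposition 2.1.** *Fix a small $\delta$ and let $K$ be large enough. Let $T$ and $\tilde{\boldsymbol\beta}$ be nonrandom, with $s-1\le|T|\le Rs$ and*
$$\|\tilde{\boldsymbol\beta}\|_1\le(1+o(1))B,\qquad \|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_2+\|\boldsymbol\beta_{T^c}\|_2=o(B/\sqrt s).$$
*Suppose $\bar\sigma\ge\max\{\sigma_T,\delta\rho\}$ and $\delta n/(8R)\le m\le n$. With probability at least $1-\delta^2-o(1)$, the output has the following properties at a new observation $(Y,\boldsymbol X)$.*

*(a) $\mathbb Eg^2\le(1+C\delta)\bar\tau^2$.*

*(b) $|f_0(\hat Y(\boldsymbol X))-f_0(Y)|\le(1+2\sqrt\delta)|g|+\delta\rho$ with probability at least $1-C\sqrt\delta$.*

*(c) If $\sigma_T\ge n^{a-1}$, the $L^2$ projection of $g$ on the span of $Z_0,\dots,Z_p$ is $c_gZ_0$ plus a linear function of $\boldsymbol Z_T$, where $|c_g-1|\le C\delta$.*

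By (c), the regression coefficients of $g$ on $\boldsymbol Z$ equal $c_g\beta_l$ for $l\notin T$. The variables missing from $T$ can therefore be found by a sparse regression whose response is only of size $u$.

### 2.3 Prediction

For a sample of size $m$ with matrix of normal scores $\hat Z$, let $\mathrm{Lasso}(\boldsymbol y,u)$ minimize
$$\frac1{2m}\|\boldsymbol y-\hat Z\boldsymbol\theta\|_2^2+u\lambda_n\|\boldsymbol\theta\|_1,\qquad \lambda_n=(\log n)\sqrt{\log p/n}.$$

**Algorithm 2:** Screening and prediction

1. Set aside $\lfloor\delta n\rfloor$ observations and split them into $2R$ nearly equal parts. Each fit in Steps 2 and 3 uses a fresh part.
2. Let $\tilde{\boldsymbol\beta}=\mathrm{Lasso}(\boldsymbol y,1)$, where $\boldsymbol y$ holds the normal scores of the response. Let $T_1$ index its $s$ largest coordinates in absolute value.
3. For $k=1,\dots,R-1$, run Algorithm 1 with $T_k$ and $\bar\sigma=\sigma+\delta\tau+\sqrt M\,n^{-ka/4}$. Compute $\mathrm{Lasso}(\boldsymbol g,u)$ from the values of $g$ on a fresh part. Add its $s$ largest coordinates outside $T_k$, in absolute value, to form $T_{k+1}$.
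4. Run Algorithm 1 on all remaining observations with $T_R$ and $\bar\sigma=\sigma+\delta\tau$. Return $\hat Y$.

We measure the error at a new observation $(Y^*,\boldsymbol X^*)$ on the latent scale, where the oracle has mean squared error $\sigma^2$. As is customary in local asymptotic minimax theory, the loss is truncated:
$$\mathcal R_n(\hat Y,t)=\sup_{\mathcal P}\ \mathbb E\min\Big\{\frac{(f_0(\hat Y(\boldsymbol X^*))-f_0(Y^*))^2}{\tau^2},\,t\Big\}.$$

**Theorem 2.1.** *(i) If $\delta=\delta_n\to0$ slowly enough, Algorithm 2 satisfies $\limsup_n\mathcal R_n(\hat Y,t)\le1$ for every $t>0$.*

*(ii) If $B\le\sqrt s$, every sequence of predictors satisfies $\liminf_n\mathcal R_n(\hat Y,t)\ge\mathbb E\min\{\epsilon^2,t\}$, where $\epsilon\sim N(0,1)$.*

The two bounds meet as $t\to\infty$. The minimax squared prediction error is thus $\tau^2$, with constant one, for every noise level including $\sigma=0$. The predictor does not use $\Sigma$. The lower bound holds even if $\boldsymbol\beta$, $\Sigma$ and $f_0$ are known, so the whole cost comes from the covariate transformations.

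# 3 Statistical Inference

We now test $H_0:\beta_j=0$ for a given $j$. In this section $\Sigma$ is known, as in the analysis of the linear model in [12]. As in [7], we assume $\|\Omega\|_1\le M$. Let $\boldsymbol\gamma=-\Omega_{-j,j}/\Omega_{jj}$, so that $\mathbb E[Z_j\mid\boldsymbol Z_{-j}]=\boldsymbol\gamma^\top\boldsymbol Z_{-j}$.

The test correlates the fitted residual with the part of $Z_j$ that the other covariates do not explain. Cross-fitting lets almost every observation serve both for training and for testing. Centering within strata removes the first-order effect of using normal scores.

**Algorithm 3:** Test statistic

1. Run Steps 1–3 of Algorithm 2. Let $\hat Z$ be the matrix of normal scores of the remaining observations, and put $\hat{\boldsymbol\mu}=\hat Z_{-j}\boldsymbol\gamma$.
2. Split these observations into $\lceil1/\delta\rceil$ folds. For each fold, run Algorithm 1 on the other folds with $T_R\setminus\{j\}$ and $\bar\sigma=\sigma+\delta\tau$, and evaluate $g$ on the fold. Collect the values in a vector $\boldsymbol g$.
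3. For a large integer $k=k(\delta,M)$, cut the ranks of each column $l$ with $|\gamma_l|\ge1/k$ into $k$ nearly equal blocks, and the ranks of $\hat{\boldsymbol\mu}$ into $k^2$ such blocks. Center $\boldsymbol g$ within each stratum of the common refinement, obtaining $\tilde{\boldsymbol g}$.
4. With an independent $\epsilon'\sim N(0,1)$, return
$$\mathcal T=\frac{\tilde{\boldsymbol g}^\top\hat Z\,\Omega\boldsymbol e_j}{\tau\sqrt{n\Omega_{jj}}}+\Big(1-\frac{\|\tilde{\boldsymbol g}\|_2^2}{n\tau^2}\Big)_+^{1/2}\epsilon'.$$

The last term only makes the limiting variance the same throughout $\mathcal P$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.1.** *(i) Suppose $\sigma\ge n^{a-1}$ and $\delta=\delta_n\to0$ slowly enough. Along every sequence in $\mathcal P$ with $\|\Omega\|_1\le M$ and $\sqrt n\,\beta_j/(\tau\sqrt{\Omega_{jj}})\to h\in\mathbb R$,*
$$\mathcal T\to N(h,1)\quad\text{in distribution.}$$
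*The test that rejects when $\mathcal T>z_\alpha$ thus has asymptotic level $\alpha$ and power $\Phi(h-z_\alpha)$.*

*(ii) Suppose $B\le\sqrt s$, $\Sigma=I$ and $h>0$, with $\sigma=0$ allowed. If a sequence of tests has asymptotic size at most $\alpha$ over the distributions in $\mathcal P$ with $\beta_j=0$, then*
$$\limsup_{n\to\infty}\ \inf_{\mathcal P:\ \beta_j=h\tau/\sqrt n}P(\text{reject})\le\Phi(h-z_\alpha).$$

With known transformations the same statement holds with $\sigma$ in place of $\tau$. When $\sigma\gg\rho$, the test therefore has the power of the oracle, with no constant factor lost. When $\sigma\ll\rho$, the detection boundary stops decreasing with $\sigma$ and stays at $B\sqrt{2\log s}\,n^{-3/2}$. Part (i) reaches this regime, because $n^{a-1}=o(\rho)$.

# 4 Discussion

Several ingredients are borrowed. Fitting transformations of both sides of a regression goes back to Breiman and Friedman [5]. Proposition 2.1(c) uses the Gaussian projection idea of Brillinger [6]. The fixed-point equation in Lemma 5.4 is the Marchenko–Pastur equation in the effective-noise form of Tse and Hanly [16], and its derivation from concentration of quadratic forms is standard [1]. Lemma 5.2 is a classical Hermite argument, developed for additive models in [10]. The Lipschitz bound on score errors in Lemma 5.5 is from [17]. To our knowledge, formula (2), the decoupling in Lemma 5.3 and the matching constructions are new.

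The results have limits. The procedures take $s$, $B$ and $\sigma$ as inputs. The test also uses $\Sigma$, and its guarantee is stated only for $\sigma\ge n^{a-1}$. Formula (2) rests on averaging over many active covariates, and we do not claim it for bounded $s$. We also do not treat confidence intervals for large coefficients, which are affected by the uncertain scale of $f_j$. Finally, the tuning constants are chosen for the proofs, and we have not studied finite-sample performance.

# 5 Proofs

We fix a small $\delta$ and let $n\to\infty$ along an arbitrary sequence in $\mathcal P$. All estimates are then uniform over $\mathcal P$, and the theorems follow by letting $\delta\to0$ slowly. Unlike $C$ and $c$, the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\delta$ and $K$. "With high probability" means with probability tending to one.

## 5.1 Technical Tools

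We use two standard inequalities. For probability measures $P,P'$ and an event $\mathcal E$,
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(\mathcal E))}. \tag{5}$$
Talagrand's inequality [15] concerns a convex $L$-Lipschitz function $F$ of independent random vectors, each supported in a set of diameter at most $b$. It states that
$$P(|F-\mathrm{med}\,F|>x)\le4\exp\{-x^2/(4L^2b^2)\}. \tag{6}$$

The first lemma collects facts on the order statistics $O_1<\dots<O_m$ of a standard normal sample. Put $D_r=O_r-q_r$ and $\bar r=\min\{r,m+1-r\}$.

**Lemma 5.1.** *(i) $\mathbb ED_r^2\le C/\bar r$. Hence $\mathbb E\|\boldsymbol D\|_2^2\le C\log m$.*

*(ii) There are independent standard exponential variables $E_1,\dots,E_m$, functions of $\boldsymbol O$, such that for $1\le L\le\bar r/(\log m)^4$,*
$$\Big\|m\phi(q_r)(D_{r+L}-D_r)-\sum_{i=r+1}^{r+L}(E_i-1)\Big\|_{L^4}\le\frac{C\sqrt L}{\log m}.$$

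*(iii) Let $\bar{\boldsymbol D}$ be obtained by averaging $\boldsymbol D$ over $k\ge2$ nearly equal blocks of ranks. Then $\mathbb E\|\bar{\boldsymbol D}\|_2^2\le C\log k$ and $\lim_k\limsup_m m^{-1/2}\,\mathbb E\|\boldsymbol D-\bar{\boldsymbol D}\|_1=0$.*

In the next three lemmas, $Z$ is an $m\times k$ matrix with independent $N_k(0,\Sigma)$ rows, where $\Sigma$ is a correlation matrix with eigenvalues in $[1/M,M]$.

**Lemma 5.2.** *Let $F_l$ be a square-integrable function of the $l$-th column of $Z$, and let $F_l^{(d)}$ be its Hermite component of degree $d$. Then*
$$\mathrm{Var}\Big(\sum_lF_l\Big)\le\sum_{d\ge1}M_d\sum_l\|F_l^{(d)}\|_{L^2}^2,$$
*where $M_d\le M$ depends only on $M$ and $d$, and $M_d\to1$ as $d\to\infty$.*

The following lemma separates ranks from order statistics.

**Lemma 5.3.** *Let $P$ be the law of $Z$. Let $P'$ be the law of the matrix obtained by keeping the ranks of each column and replacing its order statistics by those of a fresh $N(0,1)$ sample, independently for different columns. Then*
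$$\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)\le Ck\log m .$$

**Lemma 5.4.** *Let $\Psi$ have rows $\boldsymbol\psi_i=(\boldsymbol\psi^{(l)}(Z_{il}))_{l\le k}\in\mathbb R^N$, where $k=o(m)$, $N=O(m)$ and*
$$\max_l\|\mathbb E\boldsymbol\psi^{(l)}\boldsymbol\psi^{(l)\top}-I\|\to0,\qquad\max_l\,\sup\|\boldsymbol\psi^{(l)}\|_2^2=o(m).$$
*Let $\Lambda$ be diagonal with entries $\lambda_\nu\asymp\rho^2/m$, and let $\varsigma\ge0$. Put $H=\Psi\Lambda\Psi^\top+\varsigma^2I$ and $Q=\Lambda-\Lambda\Psi^\top H^+\Psi\Lambda$, where $H^+$ is the pseudo-inverse. Let $Q_i$ be $Q$ computed without row $i$, and set*
$$V_i=\varsigma^2+\boldsymbol\psi_i^\top Q_i\boldsymbol\psi_i,\qquad V=\varsigma^2+\mathbb E\,\mathrm{tr}\,Q .$$

*(i) $\sup_{\|\Gamma\|\le1}\mathbb E|\boldsymbol\psi_1^\top\Gamma\boldsymbol\psi_1-\mathrm{tr}\,\Gamma|=o(m)$.*

*(ii) $0\le\mathrm{tr}\,Q_i-\mathrm{tr}\,Q\le\|\Lambda\|$. For each fixed $x>0$, the probability that $|\mathrm{tr}\,Q-\mathbb E\,\mathrm{tr}\,Q|>x\rho^2$ is exponentially small in $m$.*

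*(iii) If $\min_iV_i\gtrsim\rho^2$ with high probability, then*
$$V=\varsigma^2+\sum_\nu\frac{\lambda_\nu}{1+m\lambda_\nu/V}+o(\rho^2).$$

**Lemma 5.5.** *Let $g$ be a fixed function of one observation with sub-Gaussian norm $O(u)$, and suppose $\boldsymbol\theta=\Omega\,\mathbb E[g\boldsymbol Z]$ has $O(s)$ nonzero entries. On a sample of size $m\asymp n$, suppose $\|\boldsymbol y-\boldsymbol g\|_2=O_P(u\sqrt{\log n})$. Then, with high probability, $\hat{\boldsymbol\theta}=\mathrm{Lasso}(\boldsymbol y,u)$ satisfies $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2\lesssim u\lambda_n\sqrt s$ and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_1\lesssim u\lambda_ns$.*

## 5.2 Proof of Proposition 2.1

Write $Z_0=\sum_{l\in T}\beta_l^\circ Z_l+\varepsilon$, where $\varepsilon\sim N(0,\sigma_T^2)$ is independent of $\boldsymbol Z_T$. Since $\|\boldsymbol\beta^\circ-\boldsymbol\beta_T\|_2\le C\|\boldsymbol\beta_{T^c}\|_2$ and $b_l\gtrsim B/s$, the hypotheses give
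$$\sum_lb_l\le(1+\delta+o(1))B,\qquad\sum_l\frac{(\beta_l^\circ)^2}{b_l}\le3B,\qquad\sum_l\frac{(|\beta_l^\circ|-b_l)_+^2}{b_l}=o(B). \tag{7}$$

**Step 1: The cells.** We have $c\sqrt{\log n}\le t_l\le\sqrt{2\log s}+o(1)$ and $w_lt_l\lesssim n^{-a}$. By (7), there are at most $2(1+2\delta)m/A$ groups and $o(m)$ ungrouped cells. Column $l$ has $O(mb_l/B)$ features. The probability that some coordinate of an observation lies in no cell is $O(\sum_lb_l/(Bt_l)+s/m)=o(1)$.

Let $p_I$ be the Gaussian measure of a cell $I$, and $\phi_I$ the value of $\phi$ at its midpoint. Every cell has $mp_I\gtrsim\sqrt{\log n}$. A grouped cell has $mp_I\gtrsim e^{t_l}$, which exceeds every power of $\log n$. The expected number of fresh variables on either side of any cell is at least $n^{a/2}$.

Let $r_I$ and $L_I$ be the numbers of fresh variables to the left of $I$ and in $I$. By binomial tail bounds, with high probability and uniformly in $I$,
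$$\phi(q_{r_I})\sim\phi_I,\qquad L_I\le\bar r_I/(\log m)^4,\qquad\text{and}\quad L_I\sim mp_I\ \text{ for grouped cells}.$$
We work on this event, which is independent of the data.

**Step 2: A feasible fit.** Let $D_r$ refer to the latent training column $l$. For $x_l$ in a cell $I$, write
$$f_l(x_l)=q_{\mathrm{rk}_l(x_l)}+D_{r_I}+e_l(x_l),$$
and set $e_l=0$ outside the cells. The rank of a training point is uniform and independent of the order statistics of its column. For a new point, the conditional probability of each rank is a uniform spacing, whose $L^2$ norm is at most $C/m$. In both cases Lemma 5.1(ii) and the Cauchy–Schwarz inequality give, conditionally on the fresh variables,
$$\mathbb Ee_l^2\le C\sum_I\frac{L_I^2}{m^3\phi_I^2}.$$
The right side has mean at most $Ct_lw_l/(Km)$. By Lemma 5.2 and (7), the conditional variance of $\sum_l\beta_l^\circ e_l$ therefore has mean at most
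$$CA\rho_m^2/K. \tag{8}$$

Within each group, subtract from $D_{r_I}$ its average over the $K$ cells. The centered parts, multiplied by $\beta_l^\circ$ and summed over $l$, equal $\boldsymbol\psi(\boldsymbol x)^\top\boldsymbol\xi$ for some vector $\boldsymbol\xi$. Collect the scores, the group averages and the values on ungrouped cells, with the same multipliers, into a function $F^*$. Add to it the constant that centers $\sum_l\beta^\circ_le_l$ at training points.

For the response, take $d_r^*=D_r$ from the latent response column. By Lemma 5.1(ii) its total variation is $O_P(n^{-a/4})$, so it is feasible. With high probability the resulting $F_0^*(Y)$ is within $O(n^{a/2-1})=o(\rho)$ of $Z_0$ whenever $Y$ is central. On regular points we thus have
$$F_0^*(Y)-F^*(\boldsymbol X)=\varepsilon+\boldsymbol\psi(\boldsymbol X)^\top\boldsymbol\xi+\text{remainder}.$$
At irregular training points choose $v_i^*=\varepsilon_i+\boldsymbol\psi(\boldsymbol X_i)^\top\boldsymbol\xi$. Then $\boldsymbol v^*=\Psi\boldsymbol\xi+\boldsymbol\varepsilon+\boldsymbol e$, where $\boldsymbol e$ holds the remainders at the regular points.

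The bound $\|S\|\le\|\Lambda\|^{1/2}/(2\bar\sigma)\le A\rho_m/(4\bar\sigma\sqrt m)$ does not involve $K$. By (8) and Markov's inequality, we can choose $K$ so that two things hold with probability at least $1-\delta^2-o(1)$. First, $\|S\boldsymbol e\|_2\le\delta\rho_m$. Second, the remainder at a new point, after subtracting a constant and restricting to regular points, has conditional $L^2$ norm at most $\delta\rho_m$.

**Step 3: The ridge error.** Let $Q=\Lambda-S\Psi\Lambda$. Suppose first that the rows of training pseudo-values were independent $N(0,\Sigma_{TT})$ vectors. By Step 1, Lemma 5.4 would apply with $\varsigma=\bar\sigma$. Since
$$\int_0^1\frac{dx}{\alpha_1\sin^2(\pi x/2)+\alpha_2}=\frac1{\sqrt{\alpha_2(\alpha_1+\alpha_2)}}\le\frac1{\sqrt{\alpha_1\alpha_2}},$$
each group contributes at most $A\rho_m\sqrt V/(2m)$ to the sum in Lemma 5.4(iii). Hence $V\le\bar\sigma^2+(1+2\delta)\rho_m\sqrt V+o(\rho^2)$. By Lemma 5.4(ii),
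$$\bar\sigma^2+\mathrm{tr}\,Q\le(1+C\delta)\bar\tau^2 \tag{9}$$
would hold except with probability exponentially small in $m$. The pseudo-values actually have the law $P'$ of Lemma 5.3. Since $s\log n=o(m)$, inequality (5) shows that (9) holds with high probability.

We next describe $\boldsymbol\xi$. The first-difference operator on $\mathbb R^K$ has the cosines in (4) as right singular vectors, with singular values $2\sin(\pi\nu/2K)$. For a group $J$ of column $l$, it follows that $\boldsymbol\xi_J=\Lambda_J^{1/2}(\beta_l^\circ/b_l)U\tilde{\boldsymbol G}_J$. Here $U$ is a fixed orthogonal matrix, and $\tilde{\boldsymbol G}_J$ has the entries
$$\tilde G_I=(D_{r_I+L_I}-D_{r_I})\sqrt{mKp_J}/w_l$$
for the first $K-1$ cells of $J$. By Step 1 and Lemma 5.1(ii), $\tilde G_I$ differs by $o(1)$ in $L^2$, uniformly in $I$, from
$$G_I=L_I^{-1/2}\sum_{r_I<i\le r_I+L_I}(E_i-1).$$
Clip $\beta_l^\circ/b_l$ to $[-1,1]$. The last two bounds in (7) then give $\boldsymbol\xi=\Lambda^{1/2}W\boldsymbol G+o_P(\rho)$ in $\ell_2$, for a nonrandom matrix $W$ with $\|W\|\le1$.

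Let $\Gamma=[(S\Psi-I)\Lambda^{1/2},\ \bar\sigma S]$. Then $\Gamma\Gamma^\top=Q$, and $\|I-S\Psi\|=\|Q\Lambda^{-1}\|\lesssim1$. Therefore
$$S\boldsymbol v^*-\boldsymbol\xi=\Gamma\begin{pmatrix}W\boldsymbol G\\ \boldsymbol\varepsilon/\bar\sigma\end{pmatrix}+S\boldsymbol e+o_P(\rho).$$
The entries of $\boldsymbol G$ and $\boldsymbol\varepsilon/\bar\sigma$ have uniformly subexponential tails. With high probability, clipping them at $\pm(\log n)^2$ changes nothing.

Now suppose the latent training covariates had law $P'$. Given the ranks and the fresh variables, $\Gamma$ would be fixed, and these entries would be independent and centered with variance at most one. After clipping, the norm of the first term would have mean at most $\sqrt{\mathrm{tr}\,Q}+o(\rho)$. As $\|\Gamma\|^2\le\|\Lambda\|\lesssim\rho^2/m$, inequality (6) bounds the probability of an excess $\delta\rho_m$ by $e^{-x_n}$, with $x_n\gtrsim n/(\log n)^4$. Lemma 5.3 and (5) transfer this to the true law, because $s(\log n)^5=o(n)$. We conclude that, outside an event of probability $\delta^2+o(1)$,
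$$\|S\boldsymbol v^*-\boldsymbol\xi\|_2\le\sqrt{\mathrm{tr}\,Q}+3\delta\rho_m. \tag{10}$$

**Step 4: A new observation.** On the latent scale, cell $I$ is the interval $(O_{r_I},O_{r_I+L_I}]$. By beta tail bounds, with high probability every cell of every group $J$ has Gaussian measure $(1+o(1))p_J/K$ on this scale, and every group has length $o(1)$.

Fix a coefficient vector $\boldsymbol\theta$, and consider the part of $\boldsymbol\psi^\top\boldsymbol\theta$ that belongs to column $l$. Its $L^2$ norm is at most $(1+o(1))\|\boldsymbol\theta_l\|_2$, and its integral over a group $J$ is $o(\sqrt{p_J}\|\boldsymbol\theta_J\|_2)$. A fixed Hermite polynomial is approximated in $L^2$ on the groups by its group averages. So each Hermite coefficient of fixed degree is $o(\|\boldsymbol\theta_l\|_2)$, uniformly in $l$ and $\boldsymbol\theta$. Lemma 5.2 gives
$$\mathrm{Var}(\boldsymbol\psi(\boldsymbol X)^\top\boldsymbol\theta)\le(1+o(1))\|\boldsymbol\theta\|_2^2 .$$
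Apply this to $\boldsymbol\theta=S\boldsymbol v^*-\boldsymbol\xi$, and choose $\alpha_0$ to remove the constants. By (9), (10) and the independence of $\varepsilon$ and $\boldsymbol Z_T$, the resulting feasible function $\Delta^*$ satisfies
$$\mathbb E[(\Delta^*)^2;\ \text{regular}]\le(1+C\delta)\bar\tau^2 .$$

**Step 5: Proof of (a).** The Huber loss is at most $\min\{\Delta^2,2u|\Delta|\}$. By Chebyshev's inequality, the average validation loss of $\Delta^*$, and hence that of the minimizer, is at most $(1+C\delta)\bar\tau^2$ with high probability. The Huber loss dominates $g^2$, and the fraction of irregular validation points is at most $3/A$. So the validation average of $g^2$ is at most $(1+C\delta)\bar\tau^2$.

Given the training sample, all candidates $\Delta$ lie in a linear space of dimension at most $7m/A$. The sets $\{|\Delta|>x\}$, $x\ge0$, thus have Vapnik–Chervonenkis dimension at most $Cm/A$. We integrate the uniform deviation bound for these sets against $2x\,dx$ on $[0,u]$. With high probability, $\mathbb Eg^2$ differs from its validation average by at most $Cu^2(A\delta)^{-1/2}=C\delta\bar\tau^2$. This proves (a), and it also gives
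$$P(|\Delta|\ge u/2)\le C\delta. \tag{11}$$

**Step 6: Proof of (b) and (c).** As a function of $z=f_0(y)$,
$$F_0=\chi(z)+\omega(z)+O(n^{a/2-1}). \tag{12}$$
Here $\chi$ clips $z$ to the latent central range, and $\omega=d_{r(y)}-d^*_{r(y)}$ is a step function of total variation at most $2\delta$. By the Hardy–Littlewood maximal inequality, all $z$ outside a set of length $C\sqrt\delta$ satisfy
$$|\omega(z')-\omega(z)|\le\sqrt\delta\,|z'-z|\quad\text{for all }z'.$$

Take a new observation with such a central $z$ and with $|\Delta|<u$, so that $\Delta=g$. Put $x=|g|/(1-\sqrt\delta)+O(n^{a/2-1})$. Then $\Delta(\cdot,\boldsymbol X)$ is negative at latent grid points below $z-x$ and positive at those above $z+x$. Adjacent latent grid points are $O(n^{a/2-1})$ apart, and (b) follows.

For (c), note that $g$ is a function of $(\boldsymbol Z_T,\varepsilon)$. Its projection therefore has the stated form, with $c_g=\mathbb E[g\varepsilon]/\sigma_T^2$. Dropping the last term of (12) changes $c_g$ by $O(n^{a/2-1}/\sigma_T)=o(1)$. We then integrate by parts in $\varepsilon$, given $\boldsymbol Z_T$. The absolutely continuous part contributes the probability that $Y$ is central and the residual is not clipped, which is at least $1-C\delta$ by (11). The jumps contribute at most $2\delta\sup\phi$ in absolute value. □

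## 5.3 Proof of Theorem 2.1(i)

Apply Lemma 5.5 with $g=Z_0$, using Lemma 5.1(i). With high probability,
$$\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_2\lesssim\lambda_n\sqrt s,\qquad\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_1\lesssim\lambda_ns=o(B).$$
If we keep the $s$ largest coordinates of an estimate of an $s$-sparse vector, the part of the vector that is missed has norm at most twice the estimation error. Hence $\|\boldsymbol\beta_{T_1^c}\|_2\lesssim\lambda_n\sqrt s\lesssim n^{-a/2}\log n$. Every $T_k$ contains $T_1$, so the displayed conditions of Proposition 2.1 hold in every round.

We show by induction that, outside an event of probability $k\delta^2+o(1)$,
$$\|\boldsymbol\beta_{T_k^c}\|_2\le n^{-ka/4}+o(\tau). \tag{13}$$
Assume (13) for $k$. Then $\sigma_{T_k}\le\sigma+\sqrt M\|\boldsymbol\beta_{T_k^c}\|_2\le\bar\sigma$.

If $\sigma_{T_k}<n^{a-1}$, then $\|\boldsymbol\beta_{T_k^c}\|_2\le\sqrt M\sigma_{T_k}=o(\tau)$, and (13) holds for $k+1$. Otherwise Proposition 2.1(c) shows that $\boldsymbol\theta=\Omega\,\mathbb E[g\boldsymbol Z]$ has $\boldsymbol\theta_{T_k^c}=c_g\boldsymbol\beta_{T_k^c}$. Since $u\lesssim\tau+n^{-ka/4}$, Lemma 5.5 gives
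$$\|\boldsymbol\beta_{T_{k+1}^c}\|_2\lesssim(\tau+n^{-ka/4})\,n^{-a/2}\log n,$$
which completes the induction.

Since $n^{-Ra/4}\le1/n=o(\tau)$, we obtain $\|\boldsymbol\beta_{T_R^c}\|_2=o(\tau)$. Proposition 2.1 thus applies in Step 4, where $m\ge(1-C\delta)n$ and $\bar\tau\le(1+C\delta)\tau$. Parts (a) and (b) give
$$\limsup_n\mathcal R_n(\hat Y,t)\le1+C(1+t)\sqrt\delta.\qquad\square$$

## 5.4 Proof of Theorem 3.1(i)

Since $\beta_j=O(\tau/\sqrt n)$, Proposition 2.1 applies to $T_R\setminus\{j\}$. Outside an event of probability $C\delta+o(1)$, its conclusions hold for all folds. In particular $\|\tilde{\boldsymbol g}\|_2^2\le\|\boldsymbol g\|_2^2\le(1+C\delta)n\tau^2$ with high probability, and $\|\tilde{\boldsymbol g}\|_\infty\lesssim\tau$.

Let $\eta=Z_j-\boldsymbol\gamma^\top\boldsymbol Z_{-j}$, which has variance $1/\Omega_{jj}$. Let $\zeta=Z_0-\mathbb E[Z_0\mid\boldsymbol Z_{-j}]=\beta_j\eta+\sigma\epsilon$, with variance $\sigma_1^2\ge\sigma^2$. Then
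$$\eta=\kappa\zeta+\eta',\qquad\kappa=\beta_j/(\Omega_{jj}\sigma_1^2),$$
where $\eta'$ is independent of $(Z_0,\boldsymbol Z_{-j})$. The sample vector $\boldsymbol\eta'$ is therefore independent of $\tilde{\boldsymbol g}$. Also $|\kappa|\sigma_1\lesssim\tau/(\sqrt n\sigma)\to0$, because $\rho=o(n^{-1/2})$ and $\sigma\ge1/n$. With $D=Z-\hat Z$,
$$\tilde{\boldsymbol g}^\top\hat Z\Omega\boldsymbol e_j/\Omega_{jj}=\tilde{\boldsymbol g}^\top\boldsymbol\eta'+\kappa\tilde{\boldsymbol g}^\top\boldsymbol\zeta+\tilde{\boldsymbol g}^\top(D_{-j}\boldsymbol\gamma-\boldsymbol D_j). \tag{14}$$

**Step 1: The main terms.** The first term of (14) is conditionally normal with mean zero and variance $(1+o(1))\|\tilde{\boldsymbol g}\|_2^2/\Omega_{jj}$.

By Proposition 2.1(c), $\mathbb E[g\zeta]=c_g\sigma_1^2$ in each fold, and the sum over a fold fluctuates by $O_P(\sqrt n\,\tau\sigma_1)$. The strata are bounded in number and independent of $\boldsymbol\zeta$, so $(\boldsymbol g-\tilde{\boldsymbol g})^\top\boldsymbol\zeta=O_P(\sqrt n\,\tau\sigma_1)$ as well. The second term of (14) therefore differs from $n\beta_j/\Omega_{jj}$ by at most $C\delta n|\beta_j|+o_P(\sqrt n\,\tau)$.

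**Step 2: The score errors.** We show that the last term of (14), divided by $\sqrt n\,\tau$, tends to zero in probability as $n\to\infty$ and then $k\to\infty$. Since $\|\boldsymbol\gamma\|_1\le M$, Lemma 5.1(iii) lets us replace each column $\boldsymbol D_l$ by its block averages $\bar{\boldsymbol D}_l$.

If $|\gamma_l|\ge1/k$, then $\tilde{\boldsymbol g}^\top\bar{\boldsymbol D}_l=0$ by the centering. The other coefficients have sum of squares at most $M/k$. The entries of $\bar{\boldsymbol D}_l$ have mean zero, so by Lemmas 5.1(iii) and 5.2 the corresponding combination of columns has expected squared norm at most $C(\log k)/k$. The Cauchy–Schwarz inequality now disposes of $D_{-j}\boldsymbol\gamma$.

It remains to treat $\bar{\boldsymbol D}_j$. Up to $o_P(n)$ rows, a rank block of column $j$ consists of the rows with $Z_{ij}$ in a fixed interval $I$. The function $\Pi(x)=P(x+\eta'\in I)$ is Lipschitz and has total variation at most 2. Moreover, $Z_{ij}-\eta_i'$ differs from $\hat\mu_i$ by $o_P(1)$ on average over $i$. Conditioning on everything except $\boldsymbol\eta'$ gives
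$$\sum_{i\in\text{block}}\tilde g_i=\sum_i\tilde g_i\,\Pi(\hat\mu_i)+o_P(n\tau).$$
The last sum is $O(n\tau/k^2)$, with a constant free of $k$, because $\tilde{\boldsymbol g}$ is centered on each of the $k^2$ blocks of $\hat{\boldsymbol\mu}$. Hence
$$|\tilde{\boldsymbol g}^\top\bar{\boldsymbol D}_j|\lesssim\sqrt n\,\tau\,(k^{-1}+o_P(1))\,\|\bar{\boldsymbol D}_j\|_2,$$
and Lemma 5.1(iii) proves the claim.

Choose $k$ so that the last term of (14) is at most $\delta\sqrt n\,\tau$ with probability $1-\delta-o(1)$. After multiplying (14) by $\sqrt{\Omega_{jj}}/(\tau\sqrt n)$ and adding the term in $\epsilon'$, the Gaussian part has conditional variance between $1-o(1)$ and $1+C\delta$. Letting $\delta\to0$ completes the proof. □

## 5.5 Proof of Theorems 2.1(ii) and 3.1(ii)

By passing to subsequences, we may assume that $\sigma\to0$ or that $\sigma$ is bounded away from zero. In the second case $\tau\sim\sigma$. We then take $b_0=0$ below and let all transformations be the identity. Steps 2 and 3 hold trivially with $H=\sigma^2I$, and Step 4 is unchanged. So assume $\sigma\to0$.

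**Step 1: A prior on the transformations.** Let $\Sigma=I$, and assume $j\ne1$ without loss of generality. Give $s-2$ covariates other than $1$ and $j$ the coefficient $b_0=(1-\delta)B/(s-2)$, and call them active. Choose $\beta_1>0$ to make $\mathrm{Var}(Z_0)=1$. For large $n$ we have $\beta_1\gtrsim1$ and $\|\boldsymbol\beta\|_1\le B$. The response and all inactive covariates have the identity transformation.

Let $t=\sqrt{2\log s}$, $w=A\rho/b_0$ and $K=\lceil A^2\rceil$. For each active column, place in $[-t+1,t-1]$ as many adjacent intervals $J=[x_J,x_J+w)$ as fit. Their total number is $(2+o(1))(1-\delta)n/A$, and each has $np_J\gtrsim e^t$. For $1\le\nu\le K$, define
$$\psi_{J\nu}(x)=\sqrt{2/p_J}\,\sin\frac{\pi\nu(x-x_J)}w\,1\{x\in J\},\qquad\lambda_{J\nu}=\frac{A^2\rho^2}{n\pi^2\nu^2},$$
$$f_l(x)=x+b_0^{-1}\sum_{J,\nu}\lambda_{J\nu}^{1/2}\,\vartheta_{J\nu}\,\psi_{J\nu}(x),$$
where the sum runs over the intervals of column $l$. Let the $\vartheta_{J\nu}$ be independent $N(0,\log n)$ variables, conditioned on $\|\boldsymbol\vartheta\|_\infty\le2(\log n)^2$. On $J$,
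$$\frac{\partial f_l'(x)}{\partial\vartheta_{J\nu}}=\sqrt{\frac2{np_J}}\cos\frac{\pi\nu(x-x_J)}w,\qquad\frac{\partial f_l(x)}{\partial\vartheta_{J\nu}}=O\Big(\frac w{\sqrt{np_J}}\Big). \tag{15}$$
Thus $f_l'=1+o(1)$ uniformly, and $f_l$ is an increasing bijection. Given $\boldsymbol\vartheta$, the density $\phi(f_l)f_l'$ of $X_l$ is $(1+o(1))\phi$ uniformly. Let $X$ be the covariate matrix and $\Psi$ its matrix of features. The vector of responses is
$$\boldsymbol Y=X\boldsymbol\beta+\Psi\Lambda^{1/2}\boldsymbol\vartheta+\sigma\boldsymbol\epsilon. \tag{16}$$

**Step 2: The matrix $H=\Psi\Lambda\Psi^\top+\sigma^2I$.** Given $\boldsymbol\vartheta$, Lemma 5.4 applies with $\varsigma=\sigma$, uniformly in $\boldsymbol\vartheta$. There are $N\ge2n$ features, so $\mathrm{tr}\,Q\ge(N-n)\min\lambda_{J\nu}\gtrsim\rho^2$.

A row $\boldsymbol\psi_i$ consists of independent blocks of squared norm $O(ne^{-t})$. Apply (6) to $\|Q_i^{1/2}\boldsymbol\psi_i\|_2$, given the other rows. A deviation of $\rho e^{-t/4}$ from the median has probability $o(1/n)$, and Lemma 5.4(i) and (ii) locate the median. Hence $\max_i|V_i-V|=o_P(\rho^2)$. In particular, with high probability $H$ is invertible and $(H^{-1})_{ii}=1/V_i$. Lemma 5.4(iii) gives
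$$1=\frac{\sigma^2}V+\frac{2(1-\delta)}A\sum_{\nu=1}^K\Big(1+\frac{\pi^2\nu^2V}{A^2\rho^2}\Big)^{-1}+o(1).$$
The right side decreases in $V$. Comparison with an integral shows that the sum is at least $A\rho/(2\sqrt V)-1-A^2\rho^2/(\pi^2VK)$. Since $\sigma^2/\tau^2+\rho/\tau=1$, the right side exceeds $1+\delta/2$ at $V=(1-2\delta)^2\tau^2$. Therefore, with high probability,
$$\max_i(H^{-1})_{ii}\le(1-3\delta)^{-2}\tau^{-2}. \tag{17}$$

For $i\ne i'$, let $Q_{ii'}$ be $Q$ computed without both rows. The formula for a $2\times2$ Schur complement gives
$$|(H^{-1})_{ii'}|\le\frac{|\boldsymbol\psi_i^\top Q_{ii'}\boldsymbol\psi_{i'}|}{V_iV_{i'}}.$$
The numerator has second moment at most $\|\Lambda\|^2\,\|\mathbb E\boldsymbol\psi_1\boldsymbol\psi_1^\top\|\,\mathbb E\|\boldsymbol\psi_1\|_2^2\lesssim\rho^4s/n$. It follows that
$$\|H^{-1}\|_F=o_P(n/\tau^2). \tag{18}$$

**Step 3: Shifts of the response are hard to detect.** Let $\boldsymbol v$ be a function of $X$ such that $\boldsymbol v^\top H^{-1}\boldsymbol v\le x^2$ with high probability, where $x>0$ is fixed. We claim that every test $\varphi$ satisfies
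$$\mathbb E\varphi(X,\boldsymbol Y+\boldsymbol v)\le\Phi\big(x+\Phi^{-1}(\mathbb E\varphi(X,\boldsymbol Y))\big)+o(1). \tag{19}$$

Given $X$, the vector $\boldsymbol\zeta=(\boldsymbol\vartheta,\boldsymbol\epsilon)$ has density proportional to $e^{-U}$ on the prior's support, where
$$U=\sum_{i,l}\Big\{\tfrac12f_l(X_{il})^2-\log f_l'(X_{il})\Big\}+\frac{\|\boldsymbol\vartheta\|_2^2}{2\log n}+\frac{\|\boldsymbol\epsilon\|_2^2}2 .$$
The Hessian in $\boldsymbol\vartheta$ is block diagonal, with one $K\times K$ block for each interval $J$. We use (15), the orthogonality of the cosines, Bernstein's inequality and $np_J\gg\log n$. They show that, with high probability over $X$, $\|\nabla^2U-I\|=o(1)$ uniformly on the support.

By (16), adding $\boldsymbol v$ to $\boldsymbol Y$ is the same as adding to $\boldsymbol\zeta$ the vector
$$(\Lambda^{1/2}\Psi^\top H^{-1}\boldsymbol v,\ \sigma H^{-1}\boldsymbol v),$$
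whose squared norm is $\boldsymbol v^\top H^{-1}\boldsymbol v$. Let $\boldsymbol e$ be its direction, which is a function of $X$. Put $G=\boldsymbol e^\top\nabla U(\boldsymbol\zeta)$ and $\mathcal B=\{\|\boldsymbol\vartheta\|_\infty\le(\log n)^2\}$.

On $\mathcal B$, the conditional likelihood ratio of $\boldsymbol\zeta+y\boldsymbol e$ to $\boldsymbol\zeta$ equals $\exp\{yG-y^2/2+o(1)\}$, uniformly for bounded $y$. Its conditional expectation over $\mathcal B$ is $P(\boldsymbol\zeta+y\boldsymbol e\in\mathcal B\mid X)$. This tends to one in probability, because $\|\boldsymbol\vartheta\|_\infty\le(\log n)^2/2$ with high probability. Hence $\mathbb E[e^{yG}1_{\mathcal B}\mid X]\to e^{y^2/2}$ in probability for every $y$, and the conditional law of $G$ converges to $N(0,1)$.

The Neyman–Pearson lemma now gives (19) conditionally on $X$. The function $\alpha\mapsto\Phi(x+\Phi^{-1}(\alpha))$ is concave, so Jensen's inequality gives (19) itself.

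**Step 4: Conclusion.** For Theorem 3.1(ii), let the null have $\beta_j=0$ and the alternative have $\beta_j=b=h\tau/\sqrt n$. Under the alternative, change $\beta_1$ by $b'=O(b^2)$ to keep $\mathrm{Var}(Z_0)=1$. The response is shifted by $\boldsymbol v=b\boldsymbol X_{\cdot j}+b'\boldsymbol X_{\cdot1}$, which is $N(0,(b^2+b'^2)I)$ and independent of $H$. By (17), (18) and Chebyshev's inequality,
$$\boldsymbol v^\top H^{-1}\boldsymbol v\le h^2/(1-3\delta)^2+o_P(1).$$
By (19), the power averaged over the prior is at most $\Phi(h/(1-4\delta)-z_\alpha)+o(1)$. Now let $\delta\to0$.

For Theorem 2.1(ii), use the same construction with $n+1$ rows, the last being the new observation. Let $W=Y_{n+1}-\hat Y(\boldsymbol X_{n+1})$. For $y>0$, apply (19) to $\boldsymbol v=2y\tau\boldsymbol e_{n+1}$ and $\varphi=1\{W>y\tau\}$. By (17) we may take $x=2y/(1-3\delta)$. This gives
$$P(-y\tau<W\le y\tau)\le\max_\alpha\{\Phi(x+\Phi^{-1}(\alpha))-\alpha\}+o(1)=2\Phi\Big(\frac y{1-3\delta}\Big)-1+o(1).$$
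The prior does not depend on $y$. Integrating the resulting lower bound on $P(|W|\ge y\tau)$ against $2y\,dy$ on $[0,\sqrt t]$, with $t$ now the truncation level of the loss, and letting $\delta\to0$ proves the theorem. □

# 6 Proof of Auxiliary Lemmas

### Proof of Lemma 5.1

(i) The ratio $x(1-x)/\phi(\Phi^{-1}(x))$ is bounded, so $\Phi^{-1}(x)$ is a Lipschitz function of $\mathrm{logit}\,x$. The variable $\mathrm{logit}\,\Phi(O_r)$ has the law of $\log\Gamma_r-\log\Gamma'_{m+1-r}$, for independent gamma variables with the indicated shapes. The claim follows from $\mathbb E\log^2(\Gamma_r/r)\le C/r$.

(ii) Rényi's representation defines the $E_i$ through
$$-\log(1-\Phi(O_i))=\sum_{i'\le i}\frac{E_{i'}}{m+1-i'}.$$
Outside an event of probability $m^{-20}$, whose contribution is negligible, $|\Phi(O_i)-i/(m+1)|\le C\sqrt{\bar r\log m}/m$ for $r\le i\le r+L$. The logarithms of $1-x$ and of $\phi(\Phi^{-1}(x))$ have derivatives bounded by $C/\min\{x,1-x\}$. By the mean value theorem,
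$$O_i-O_{i-1}=\frac{E_i(1+\eta_i)}{m\phi(q_i)},\qquad q_i-q_{i-1}=\frac{1+\eta_i'}{m\phi(q_i)},\qquad|\eta_i|+|\eta_i'|\le C\sqrt{\frac{\log m}{\bar r}} .$$
Subtract, sum over $i$ and multiply by $m\phi(q_r)$. The terms in $\eta_i$ and $\eta_i'$ have $L^4$ norm at most $CL\sqrt{\log m/\bar r}\le C\sqrt L/\log m$. What remains is $\sum_i(E_i-1)\phi(q_r)/\phi(q_i)$. Its weights differ from one by at most $CL/\bar r$, so replacing them by one costs at most $C\sqrt L/(\log m)^4$.

(iii) By (i) and Minkowski's inequality, the $b$-th block from either end contributes at most $C/b$ to $\mathbb E\|\bar{\boldsymbol D}\|_2^2$. This proves the first claim. For $k>1/x$, the ranks with $\bar r\le xm$ contribute at most $C\sqrt{xm}$ to $\mathbb E\|\boldsymbol D-\bar{\boldsymbol D}\|_1$, again by (i). On $[x/2,1-x/2]$ the quantile process $\sqrt m\,D_{\lfloor m\cdot\rfloor}$ is bounded in $L^2$ and converges weakly to a process with continuous paths. Letting $m\to\infty$, then $k\to\infty$, then $x\to0$ proves the second claim. □

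### Proof of Lemma 5.2

By Mehler's formula, the variance equals
$$\sum_{d\ge1}\sum_{l,l'}\Sigma_{ll'}^d\,\langle F_l^{(d)},F_{l'}^{(d)}\rangle,$$
where the inner product is taken under the standard Gaussian measure. It suffices to bound the norm of the entrywise power $\Sigma^{\circ d}$. Schur multiplication by a correlation matrix does not increase the spectral norm, so $\|\Sigma^{\circ d}\|\le M$. Moreover $|\Sigma_{ll'}|\le1-1/M$ for $l\ne l'$, and $\sum_{l'}\Sigma_{ll'}^2\le M$. Bounding row sums gives $\|\Sigma^{\circ d}\|\le1+M(1-1/M)^{d-2}$ for $d\ge3$. □

### Proof of Lemma 5.3

If $\Sigma=I$, the ranks are independent of the order statistics. For general $\Sigma$, it follows that $\log(dP/dP')$ equals $-\frac12\mathrm{tr}\{Z(\Omega-I)Z^\top\}$ plus a function of the ranks. The ranks, and each single column, have the same law under $P$ and $P'$. With $Z'\sim P'$, the sum of the two divergences is therefore
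$$\frac12\sum_{l\ne l'}\Omega_{ll'}\big(\mathbb E\langle\boldsymbol Z'_{\cdot l},\boldsymbol Z'_{\cdot l'}\rangle-m\Sigma_{ll'}\big).$$

Let $\boldsymbol W_l$ be $\boldsymbol Z_{\cdot l}$ minus its conditional mean given its own ranks. By Lemma 5.1(i), $v=\mathbb E\|\boldsymbol W_l\|_2^2\le C\log m$. Gaussian regression of one column on another gives $\mathbb E\langle\boldsymbol W_l,\boldsymbol Z_{\cdot l'}\rangle=v\Sigma_{ll'}$. The fresh order statistics are independent across columns, so for $l\ne l'$,
$$\mathbb E\langle\boldsymbol Z'_{\cdot l},\boldsymbol Z'_{\cdot l'}\rangle=\mathbb E\langle\boldsymbol Z_{\cdot l}-\boldsymbol W_l,\boldsymbol Z_{\cdot l'}-\boldsymbol W_{l'}\rangle=(m-2v)\Sigma_{ll'}+\mathbb E\langle\boldsymbol W_l,\boldsymbol W_{l'}\rangle .$$
Finally, $|\sum_{l\ne l'}\Omega_{ll'}\Sigma_{ll'}|=|k-\mathrm{tr}\,\Omega|\le Mk$ and $\sum_{l\ne l'}\Omega_{ll'}\mathbb E\langle\boldsymbol W_l,\boldsymbol W_{l'}\rangle\le Mkv$. □

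### Proof of Lemma 5.4

(i) The block-diagonal part of $\Gamma$ gives a quadratic form with mean $\mathrm{tr}\,\Gamma+o(m)$. By Lemma 5.2 its variance is at most $M\sum_l\mathbb E\|\boldsymbol\psi^{(l)}\|_2^4=o(m^2)$.

Let $\Gamma_0$ be the remaining part, so that $\|\Gamma_0\|\le2$. Write a row of $Z$ as $\boldsymbol U+M^{-1/2}\boldsymbol G$, with $\boldsymbol U\sim N(0,\Sigma-I/M)$ and $\boldsymbol G\sim N(0,I)$ independent. Given $\boldsymbol U$, the blocks of $\boldsymbol\psi_1$ are independent. Let $\boldsymbol\mu$ and $\Xi$ be the conditional mean and covariance of $\boldsymbol\psi_1$, and let $p_l$ be the conditional density of the $l$-th coordinate. Bessel's inequality gives
$$\mathbb E\|\boldsymbol\mu\|_2^2\le2\sum_l\mathbb E\int p_l^2/\phi=2Mk=o(m).$$
Replacing $\boldsymbol\psi_1$ by $\boldsymbol\psi_1-\boldsymbol\mu$ in the form of $\Gamma_0$ thus costs $o(m)$ in $L^1$. The centered form has conditional second moment at most $C\|\Xi\|\,\mathrm{tr}\,\Xi$. Since $\Xi$ is block diagonal, $\|\Xi\|=o(m)$, while $\mathbb E\,\mathrm{tr}\,\Xi=O(m)$. This proves (i).

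(ii) The matrix $Q$ is the posterior covariance of a $N(0,\Lambda)$ vector after $m$ linear observations with noise variance $\varsigma^2$. Hence $0\preceq Q\preceq Q_i\preceq\Lambda$, and $Q_i-Q$ has rank at most one. This gives the first claim. The bounded differences inequality gives the second.

(iii) By (i) and (ii), $\mathbb E|V_i-V|=o(\rho^2)$, and so $V\gtrsim\rho^2$. The coefficient of observation $i$ in the posterior mean is $\Lambda\Psi^\top H^{-1}\boldsymbol e_i=Q_i\boldsymbol\psi_i/V_i$. Therefore
$$I-Q\Lambda^{-1}=\sum_iQ_i\boldsymbol\psi_i\boldsymbol\psi_i^\top/V_i .$$
Multiply by $\Gamma=(\Lambda^{-1}+mI/V)^{-1}$ and take traces. Since $\|\Gamma Q_i\|\lesssim\rho^4/m^2$, part (i) and the rank-one bound give $\mathbb E|\boldsymbol\psi_i^\top\Gamma Q_i\boldsymbol\psi_i-\mathrm{tr}(\Gamma Q)|=o(\rho^4/m)$. On the event $\min_iV_i\gtrsim\rho^2$, we obtain
$$\mathrm{tr}\,\Gamma=\mathrm{tr}(\Gamma Q\Lambda^{-1})+\frac mV\mathrm{tr}(\Gamma Q)+o_P(\rho^2)=\mathrm{tr}\,Q+o_P(\rho^2).$$
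The left side is the sum in (iii), and $\mathrm{tr}\,Q=V-\varsigma^2+o_P(\rho^2)$. □

### Proof of Lemma 5.5

Let $D=Z-\hat Z$. Sorting is 1-Lipschitz, so Lemma 5.1(i) and Gaussian concentration give $\max_l\|\boldsymbol D_l\|_2^2\le C\log p$ with high probability. By Theorem 1 of [14], with high probability
$$\|Z\boldsymbol v\|_2/\sqrt m\ge\tfrac14\|\Sigma^{1/2}\boldsymbol v\|_2-9\sqrt{\log p/m}\,\|\boldsymbol v\|_1\quad\text{for all }\boldsymbol v .$$
The same bound then holds for $\hat Z$, with $C$ in place of $9$. Since $s\log p=o(m)$, the restricted eigenvalues of $\hat Z/\sqrt m$ at sparsity $O(s)$ are bounded below.

Put $\boldsymbol\zeta=\boldsymbol g-Z\boldsymbol\theta$, and note that $\|\boldsymbol\theta\|_2\lesssim u$. We have
$$\hat Z^\top(\boldsymbol y-\hat Z\boldsymbol\theta)=Z^\top\boldsymbol\zeta-D^\top\boldsymbol\zeta+\hat Z^\top(D\boldsymbol\theta+\boldsymbol y-\boldsymbol g).$$
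Each term has $\ell_\infty$ norm $O_P(u\sqrt{m\log p})$. For the first, use $\mathbb E[\zeta\boldsymbol Z]=0$ and Bernstein's inequality. For the other two, use the Cauchy–Schwarz inequality and $\mathbb E\|D\boldsymbol\theta\|_2^2\lesssim u^2\log m$, which follows from Lemmas 5.1(i) and 5.2.

The penalty level $u\lambda_n$ thus exceeds twice the $\ell_\infty$ norm of the gradient at $\boldsymbol\theta$ with high probability. The usual cone argument for the Lasso [4] gives both bounds. □
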